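\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\eps}{\epsilon}
\newcommand{\rs}{{\rm s}}
\newcommand{\rf}{{\rm f}}
\newcommand{\tf}{t_{\rm f}}
\newcommand{\meq}{\mu_{\rm eq}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Dimension-free backward stability for the optimal control of slow-fast Langevin systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a non-asymptotic justification of the strategy ``first reduce, then optimize'' for the underdamped Langevin equation in a possibly nonconvex potential on $\R^n$. The reduced model is an overdamped equation for a slow variable, which consists of $k$ coordinates shifted by their momenta. The other coordinates are assumed to satisfy a conditional logarithmic Sobolev inequality. Suppose that an explicit ratio $\delta$ of fast to slow time scales is below a universal threshold. Then the optimal feedback of the reduced model loses at most $C\delta(\bar V+\cF_0)$ against the best control that observes and drives all variables. Here $\bar V$ is the reduced optimal cost and $\cF_0$ is the free energy of the initial law. The constant $C$ does not depend on the dimension, the temperature, the time horizon or the potential. This holds on finite horizons for bounded nonnegative costs, if the running cost has a Lipschitz square root and the terminal cost is a Lipschitz function of the slow variable. It holds with an additional logarithmic term for the exit of the slow variable from a smooth bounded domain, if the running cost is bounded away from zero. The order $\delta$ is optimal. The main step is an estimate showing that no control of finite energy can keep the fast variables away from their conditional equilibrium for long.
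\end{abstract}

\section{Introduction}\label{sec:intro}

The optimal control of a molecular system can rarely be computed from the full model. In practice one eliminates the fast degrees of freedom, solves a control problem for the few that remain, and applies the resulting feedback to the original system. Zhang, Latorre, Pavliotis and Hartmann \cite{ZLPH} asked when this is legitimate, and they called a reduction with this property \emph{backward stable}. Their motivation was a molecule in solution, with a slow degree of freedom coupled to fast vibrations. By asymptotic expansions and numerical experiments they found that the overdamped limit of the Langevin equation is backward stable, and that the homogenization of a rough potential is not. The second phenomenon is also known from importance sampling \cite{DSW}.

The classical theory of singularly perturbed control \cite{Kushner,AB} studies a fixed system as a scale parameter tends to zero. Convergence rates on a fixed time interval are known for importance sampling with averaged controls \cite{HSWZ} and for bilinear systems \cite{KNH}. Controls obtained from effective dynamics are studied in \cite{HSZ}, and overdamped controls for underdamped systems are derived by formal expansion in \cite{HJSSW}. A limit theorem leaves the practical question open, however. The scale separation of a molecule is moderate. The number of atoms, the barrier heights in thermal units and the time horizon can all be much larger, so an error bound is useful only if its constant does not grow with them.

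Uniform bounds have been studied mainly in the absence of control. Legoll and Leli\`evre \cite{LL} compare the time marginals of an overdamped diffusion with those of its effective dynamics, uniformly in time, under a conditional logarithmic Sobolev inequality. See \cite{DLPSS} for vector-valued and underdamped versions, and \cite{XZ} for diffusion approximations that are uniform in time. For control problems one needs more. The reduced feedback has to compete with \emph{all} controls, including those that observe the fast variables and drive them out of equilibrium on purpose.

\subsection{The full and the reduced model}

We consider the controlled Langevin equation in the scaling of \cite[Sec.~3.1]{ZLPH},
\begin{equation}\label{full}
dx_t=v_t\,dt,\qquad
\eps^2dv_t=\big(\sqrt2\,u_t-v_t-\nabla\Phi(x_t)\big)dt+\sqrt{2\beta^{-1}}\,dw_t ,
\end{equation}
where $x=(x^\rs,x^\rf)\in\R^k\times\R^{n-k}$ and $1\le k\le n$. As the slow variable we take
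\begin{equation}\label{slow}
z=x^\rs+\eps^2v^\rs ,
\end{equation}
the point at which friction alone would bring $x^\rs$ to rest. This substitution is classical in the overdamped limit; see, e.g., \cite{DLPS}. If $\Psi$ is the free energy of $z$, the reduced model is
\begin{equation}\label{red}
d\bar z_t=\big(\sqrt2\,\bar u_t-\nabla\Psi(\bar z_t)\big)dt+\sqrt{2\beta^{-1}}\,d\bar w_t .
\end{equation}
It has dimension $k$ instead of $2n$. Let $\hat u$ be the control obtained by evaluating its optimal feedback at $z_t$. This control observes only the path of $x^\rs$ and acts only on $x^\rs$.

\subsection{A non-asymptotic form of backward stability}

Let $J$ be the cost functional of (\ref{full}), and let $\bar V$ be the optimal cost of (\ref{red}). Under Assumptions 1--3 below, Theorem \ref{thm:main} gives
\[
J(\hat u)-\inf_uJ(u)\le C\delta\,\big(\bar V+\cF_0+\beta^{-1}\ell\big)
\qquad\text{whenever }\delta\le\delta_0 ,
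\]
with universal constants $C$ and $\delta_0$. The number $\delta$ is, up to a factor that measures nonconvexity, the relaxation time of the fast variables multiplied by Lipschitz constants of the slow force and the running cost. The term $\ell$ is zero for finite horizons and is a logarithm for exit problems. No mixing of the slow variable is assumed, and the fast coordinates may be arbitrarily stiff and underdamped. We know of no earlier bound on the loss of a reduced feedback for (\ref{full}) with nonlinear forces that is uniform in the dimension, the temperature and the horizon.

The result has the following restrictions. The force is a gradient, mass and friction are scalar, and the slow coordinates are linear. The terminal cost and the exit set refer to $z$ and not to $x^\rs$. The initial law has finite free energy, which excludes deterministic initial data.

The proof is outlined in Table \ref{tab}. The energy of a control bounds the relative entropy of its path law. Theorem \ref{thm:loc} says that this entropy in turn bounds the time integral of the distance of the fast variables from conditional equilibrium. One can then insert the reduced value function into It\^o's formula for the full system. No quantitative estimate of its derivatives is needed.

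\begin{table}[ht]
\centering
\begin{tabular}{ccc}
energy of the control & $\xrightarrow{\ \text{Girsanov}\ }$ & entropy of the path law\\[2mm]
 & & $\Big\downarrow$ {\small Theorem \ref{thm:loc}}\\[3mm]
comparison of costs & $\xleftarrow{\ \text{verification}\ }$ & local equilibrium
\end{tabular}
\caption{The steps in the proof of Theorem \ref{thm:main}.}\label{tab}
\end{table}

Deriving local equilibrium from an entropy bound is an idea from hydrodynamic limits \cite{GPV}. The difficulty in (\ref{full}) is that entropy is dissipated only in the velocities. Lu \cite{Lu} overcame this in the problem of convergence to equilibrium by differentiating twice the squared Wasserstein distance to the Gibbs measure. Li and Lu \cite{LiLu} extended the calculation to controlled paths. Both papers assume a convex potential and a global logarithmic Sobolev inequality, so they do not cover metastable systems. We use their calculation with a different comparison measure, namely a proximal step \cite{JKO} from the current law. This yields a conditional estimate that needs neither assumption. The estimate holds for every path law of finite entropy, so we can condition on the exit time.

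Section \ref{sec:problem} states the assumptions and the two theorems. Section \ref{sec:ex} treats the overdamped limit, fast internal vibrations, and a linear system for which the order $\delta$ is attained. The proofs are in the appendices. Appendix \ref{app:A} contains two inequalities for controlled Langevin dynamics, Appendix \ref{app:B} proves local equilibrium, and Appendix \ref{app:C} compares the costs.

\section{Slow-fast control problem}\label{sec:problem}

For probability measures $\nu\ll\nu'$ we write
\[
H(\nu|\nu')=\int\log\frac{d\nu}{d\nu'}\,d\nu,\qquad
I(\nu|\nu')=\int\Big|\nabla\log\frac{d\nu}{d\nu'}\Big|^2d\nu .
\]
We denote by $\cP_2$ the probability measures with finite second moment and by $W$ the quadratic Wasserstein distance. A measure $\nu'$ satisfies LSI($\alpha$) if $H(\cdot|\nu')\le I(\cdot|\nu')/(2\alpha)$. The letter $C$ stands for universal constants.

We normalize $\Phi$ so that $\pi=e^{-\beta\Phi}dx$ is a probability measure. Without control, (\ref{full}) preserves $\meq=\pi\otimes M$, where $M$ is the centred Gaussian law with covariance $(\beta\eps^2)^{-1}{\rm Id}$. Let $P$ be the law of this stationary process on $C([0,\infty);\R^{2n})$. The controlled process starts from a law $\mu_0\in\cP_2$ with finite free energy
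\[
\cF_0=\beta^{-1}H(\mu_0|\meq).
\]
A control $u$ with values in $\R^n$ is admissible if it is progressively measurable and $\bE\int_0^T|u_t|^2dt<\infty$ for every $T$. The filtration is any one for which $w$ is a Brownian motion and the initial state is known at time zero.

\subsection*{Cost functional}

We minimize
\begin{equation}\label{cost}
J(u)=\bE\left(\int_0^\tau\Big(G(x_t)+\frac12|u_t|^2\Big)dt+g(z_\tau)\right),
\qquad V=\inf_uJ(u),
\end{equation}
in one of two settings.
\begin{itemize}
\item[(F)] \emph{Finite horizon.} The time $\tau=T$ is deterministic.
\item[(E)] \emph{Exit problem.} The time $\tau$ is the first exit time of $z_t$ from a bounded open set $O\subset\R^k$ with smooth boundary, and $z_0\in O$ almost surely.
\end{itemize}

\subsection{Scale separation}

\subsubsection*{Assumption 1}
The potential $\Phi$ is smooth with bounded Hessian, and $\pi\in\cP_2$. We fix $K,L\ge0$ such that $\nabla^2\Phi\ge-K\,{\rm Id}$ and the partial gradient $\nabla_\rs\Phi\colon\R^n\to\R^k$ is $L$-Lipschitz.

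\subsubsection*{Assumption 2}
The conditional measures $\pi(dx^\rf|x^\rs)$ satisfy LSI($\beta\lambda$) for all $x^\rs$. We put $\lambda=\infty$ if $k=n$. The fast time scale
\[
\tf=\eps^2+\lambda^{-1}
\]
satisfies $4L\tf\le1$.

\subsubsection*{Assumption 3}
The costs $G\colon\R^n\to[0,\infty)$ and $g\colon\R^k\to[0,\infty)$ are bounded, $g$ is Lipschitz, and $\sqrt G$ is $\kappa$-Lipschitz. In setting (E), moreover, $g$ is smooth and $G\ge G_0>0$.

\medskip\noindent
The upper bounds on $\nabla^2\Phi$, $G$ and $g$, and the Lipschitz constant of $g$, enter none of the constants below. The small parameter is
\begin{equation}\label{delta}
\delta=(L+\kappa)\,\tf\,\sqrt{1+\eps^2K}\,.
\end{equation}

\subsection{Reduced control system}

Under $\meq$ the slow variable has a law $\bar\pi=e^{-\beta\Psi}dz$, which defines $\Psi$. It is the law of $x^\rs$ convolved with a Gaussian of covariance $\eps^2\beta^{-1}{\rm Id}$. The conditional law of $x$ given $z$ is
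\[
\pi_z(dx)\propto\exp\Big(-\beta\Phi(x)-\frac{\beta}{2\eps^2}|x^\rs-z|^2\Big)dx ,
\]
the restrained ensemble used in umbrella sampling \cite{LRS}.

\begin{lem}\label{lem:umb}
Let Assumptions 1 and 2 hold and put $\varrho=1/(2\tf)$. Then every $\pi_z$ satisfies LSI($\beta\varrho$) and
\begin{equation}\label{tal}
W(\cdot,\pi_z)^2\le\frac{2}{\beta\varrho}H(\cdot|\pi_z).
\end{equation}
Moreover $\nabla\Psi(z)=\int\nabla_\rs\Phi\,d\pi_z$ and $\|\nabla^2\Psi\|\le2L$.
\end{lem}

\begin{proof}
Given $x^\rf$, the measure $\pi_z$ satisfies LSI($\beta(\eps^{-2}-L)$) by the Bakry--\'Emery criterion \cite{BGL}. This settles the first claim if $k=n$. Given $x^\rs$, it satisfies LSI($\beta\lambda$). By \cite[Thm.~1]{OR}, a Gibbs measure on a product of two Euclidean spaces satisfies LSI($\min(\alpha_1,\alpha_2)-\alpha_{12}$), provided this number is positive. Here $\alpha_1,\alpha_2$ are the constants of the two conditional laws, and $\alpha_{12}$ bounds the mixed Hessian of the Hamiltonian in operator norm. In our case $\alpha_{12}=\beta L$, and $\min(\eps^{-2},\lambda)-2L\ge\varrho$.

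The logarithmic Sobolev inequality implies (\ref{tal}) and the Poincar\'e inequality \cite{OV}. Differentiating the convolution that defines $\bar\pi$ gives the formula for $\nabla\Psi$, and
\[
\nabla^2\Psi=\int\nabla_\rs^2\Phi\,d\pi_z-\beta\Cov_{\pi_z}(\nabla_\rs\Phi).
\]
By the Poincar\'e inequality this matrix has norm at most $L+L^2/\varrho\le2L$.
\end{proof}

The reduced problem is (\ref{cost}) for the dynamics (\ref{red}), with running cost $\bar G(z)=\int G\,d\pi_z$. The logarithmic transformation \cite{FS} expresses its value function through the uncontrolled reduced process:
\[
U(t,z)=-\beta^{-1}\log\bE\left(\exp\Big(-\beta\int_t^\tau\bar G(\bar z_s)\,ds-\beta g(\bar z_\tau)\Big)\,\Big|\,\bar z_t=z\right).
\]
The functions $\nabla\Psi$ and $\bar G$ are smooth and Lipschitz; note that $\nabla\bar G=\beta\eps^{-2}\Cov_{\pi_z}(G,x^\rs)$. By linear theory, $U$ is therefore a classical solution of
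\begin{equation}\label{hjb}
\partial_tU+\beta^{-1}\Delta U-\nabla\Psi\cdot\nabla U-|\nabla U|^2+\bar G=0 .
\end{equation}
It is nonnegative, it is bounded with bounded gradient, and it attains the value $g$ continuously at $t=T$ or on $\partial O$. In setting (E) it does not depend on $t$. We put $\bar V=\bE\,U(0,z_0)$ and define the feedback law
\[
\hat c(t,z)=\big(-\sqrt2\,\nabla U(t,z),\,0\big)\in\R^k\times\R^{n-k}.
\]
Then $\hat u$ is the closed-loop control $\hat u_t=\hat c(t,z_t)$ of (\ref{full}), switched off at time $\tau$.

\subsection{Using the reduced feedback in the full system}

We measure the deviation of a control $u$ from the reduced feedback, along the trajectory that $u$ generates, by
\[
A(u)=\frac12\,\bE\int_0^\tau|u_t-\hat c(t,z_t)|^2dt .
\]
Errors are measured relative to
\[
S=\bar V+\cF_0+\beta^{-1}\ell,\qquad
\ell=\begin{cases}0&\text{in setting (F)},\\[1mm]
\log\big(e+(\beta G_0\tf)^{-1}\big)&\text{in setting (E)}.\end{cases}
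\]

\begin{thm}\label{thm:main}
There are universal constants $C_0,\delta_0>0$ with the following property. Let Assumptions 1--3 hold in setting (F) or (E), and let $\delta\le\delta_0$. Then $J(\hat u)<\infty$, and every admissible control with finite cost satisfies
\begin{equation}\label{master}
\big|J(u)-\bar V-A(u)\big|\le C_0\delta\,\big(A(u)+S\big).
\end{equation}
In particular,
\begin{equation}\label{sandwich}
\bar V-C_0\delta S\le V\le J(\hat u)\le\bar V+C_0\delta S ,
\end{equation}
and every control with $J(u)\le J(\hat u)$ satisfies $A(u)\le4C_0\delta S$.
\end{thm}

The proof is in Appendix \ref{app:C}. Thus the reduced model predicts the optimal cost, its feedback nearly attains that cost, and any better control is close to this feedback in $L^2$.

If $\mu_0$ is $\meq$ conditioned on an event $\{z\in B\}$, then $\cF_0=-\beta^{-1}\log\bar\pi(B)$, a quantity of the reduced model. If $\bar V\ge\cF_0+\beta^{-1}\ell$ and $\delta$ is small enough, then (\ref{sandwich}) gives the purely relative bound $J(\hat u)\le(1+C\delta)V$.

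\begin{rem}
In \cite[App.~C]{ZLPH} the loss of a control is identified with a relative entropy, and it is bounded under the hypothesis that the control is uniformly close to the exact optimizer. Estimate (\ref{master}) is an approximate form of that identity in which the exact optimizer does not appear. By Girsanov's theorem, $\beta A(u)$ bounds the entropy of the path law of $u$ relative to that of $\hat u$, up to time $\tau$. For an optimal $u$ this entropy is therefore at most $4C_0\delta\beta S$. It is the quantity that typically determines the sample size in importance sampling \cite{CD}.
\end{rem}

Theorem \ref{thm:main} rests on a statement that involves no cost functional. For a law $\mu$ on $\R^{2n}$ under which $z$ has the law $\sigma$, let
\[
D(\mu)=\int H\big(\mu(\cdot|z)\,\big|\,\meq(\cdot|z)\big)\,\sigma(dz).
\]
The functional $D$ is convex, and $H(\mu|\meq)=H(\sigma|\bar\pi)+D(\mu)$.

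\begin{thm}\label{thm:loc}
Let Assumptions 1 and 2 hold. Let $Q$ be any probability measure on $C([0,\infty);\R^{2n})$ with time marginals $\mu_t$ and $\mu_0\in\cP_2$. Then
\[
\int_0^\infty D(\mu_t)\,dt\le C\,(1+\eps^2K)\,\tf\,H(Q|P).
\]
\end{thm}

The proof is in Appendix \ref{app:B}. For the path law of (\ref{full}) one has
\begin{equation}\label{girs}
H(Q|P)\le\beta\Big(\cF_0+\frac12\,\bE\int_0^\infty|u_t|^2dt\Big),
\end{equation}
see \cite{Follmer,Lehec}. So Theorem \ref{thm:loc} applies to every control of finite energy.

\section{Three applications}\label{sec:ex}

\subsection{The overdamped limit in high dimension}

Let $k=n$ and $\|\nabla^2\Phi\|\le L$, so that only the velocities are eliminated. We can take $K=L$, and Assumption 2 reduces to $4L\eps^2\le1$. Then
\[
\delta\le2(L+\kappa)\eps^2 .
\]
Once $(L+\kappa)\eps^2$ is below a universal threshold, the loss of $\hat u$ is at most $C(L+\kappa)\eps^2S$. This is true in every dimension and at every temperature, however many wells $\Phi$ has and however deep they are. The running cost $G=1$ used in \cite[Sec.~3.1]{ZLPH} has $\kappa=0$.

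For fixed $n$ and $\eps\to0$, the model (\ref{red}) becomes the usual overdamped equation with potential $\Phi$. But (\ref{sandwich}) fails in high dimension if $\Psi$ is replaced by $\Phi$. To see this, take $\Phi=|x|^2/2$ up to a constant, $\beta=T=1$, $G=0$ and $\mu_0=\meq$, and fix $\eps$. Without control, $|z_1|^2/n$ concentrates at $1+\eps^2$ as $n\to\infty$. For the overdamped equation with potential $\Phi$, started at $z_0$, it concentrates at $1+e^{-2}\eps^2$. Let $g$ be a Lipschitz function of $|z|/\sqrt n$ with values in $[0,1]$, equal to $0$ near the first sphere and to $1$ near the second. Then $V\to0$, while the overdamped value tends to $1$ by the logarithmic transformation.

\subsection{Slow coordinates coupled to fast vibrations}

Suppose that $\nabla_\rf^2\Phi\ge\lambda\,{\rm Id}$ and $4L\tf\le1$. No convexity in $x^\rs$ is required. Assumption 2 holds at every temperature by the Bakry--\'Emery criterion, and we can take $K=2L$. Hence
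\[
\delta\le2(L+\kappa)\big(\eps^2+\lambda^{-1}\big).
\]
Neither the number of vibrational modes nor their largest frequency appears. In particular $\eps^2\lambda$ may be large. The vibrations are then underdamped, and the overdamped equation on $\R^n$ does not describe them.

The fast potential need not be convex either. Consider a bath of anharmonic oscillators,
\[
\Phi(x)=\Phi_0(x^\rs)+\eps^{-1}x^\rs\cdot Bx^\rf+\sum_{i=1}^{n-k}p(x_i^\rf/\eps),
\]
subject to Assumption 1. Let $p=p_1+p_2$ with $p_1''\ge1$ and $p_2$ bounded. Given $x^\rs$, the oscillators are independent. The Holley--Stroock lemma and tensorization \cite{BGL} allow us to take
\[
\lambda=\eps^{-2}e^{-\beta\,{\rm osc}\,p_2},\qquad
L=\|\nabla^2\Phi_0\|_\infty+\eps^{-1}\|B\|,\qquad
K=2L+\eps^{-2}\|p''\|_\infty .
\]
At fixed $\beta$, $\kappa$ and $\|B\|$ we get $\delta=\cO(\eps)$, whatever the size of the bath. In this example $\delta$ depends on the temperature through $\lambda$.

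\subsection{A linear system: the order $\delta$ is attained}

One might expect the loss of a nearly optimal feedback to be of second order in $\delta$. Uniformly in the temperature this is false, because the reduced model can misjudge whether a transition is worth its cost.

Let $n=k=1$, $\Phi=x^2/2$ up to a constant, $G=0$, $T=1$ and $\mu_0=\meq$. Then $\delta=\eps^2$ and $\Psi'(z)=z/(1+\eps^2)$. The response $\chi$ of $z$ to a unit impulse solves
\[
\eps^2\chi''+\chi'+\chi=0,\qquad\chi(0)=1,\quad\chi'(0)=0 .
\]
In the reduced model it is $\bar\chi(t)=e^{-t/(1+\eps^2)}$. Up to errors of order $\eps^4$ in $L^1(0,1)$, we have $\chi=(1+\eps^2-\eps^2t)e^{-t}$ and $\bar\chi=(1+\eps^2t)e^{-t}$. So the numbers $\Gamma=\int_0^1\chi^2dt$ and $\bar\Gamma=\int_0^1\bar\chi^2dt$ satisfy
\[
\Gamma-\bar\Gamma=2e^{-2}\eps^2+\cO(\eps^4).
\]
Fix a small $\eps$ and put
\[
a=\frac1{1+4\Gamma},\qquad\bar a=\frac1{1+4\bar\Gamma},\qquad
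b=\frac{a+\bar a}2,\qquad g(z)=\min\{(z-1)^2,b\}.
\]
Then $a<b<\bar a<1$. Now let $\beta\to\infty$. The cost of the open-loop control $\sqrt2\,u_t=4a\chi(1-t)$ tends to $a$, so $\limsup V\le a$.

In the uncontrolled reduced model started at $(t,z)$, the variable $\bar z_1$ is Gaussian. Its mean has modulus at most $|z|$, and its variance is at most $2\bar\Gamma/\beta$. We have $g\le b$ and $|g'|\le2$, and $g'$ vanishes unless $g=(z-1)^2$. Hence, for $|z|\le1$,
\[
|\partial_zU(t,z)|\le2e^{\beta b}\,\bE\,e^{-\beta(\bar z_1-1)^2}\le2\exp\big(\beta b-\beta\bar a(1-|z|)^2\big).
\]
So $\hat c\to0$ uniformly in $t$ on a fixed neighbourhood of $z=0$. Under $\hat u$ we therefore have $z_1\to0$ in probability, and $\liminf J(\hat u)\ge g(0)=b$. Finally $S=\bar V\le1$, and $b-a$ is of order $\eps^2$. Thus for all small $\eps$, and all $\beta$ large enough depending on $\eps$,
\[
J(\hat u)-V\ge C^{-1}\delta S .
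\]

\appendix

\section{Entropy bounds for controlled Langevin dynamics}\label{app:A}

Multiplying $x,v,u$ by $\sqrt\beta$ and $\Phi,G,g$ by $\beta$ reduces all statements to $\beta=1$. This leaves $\eps,K,L,\lambda,\kappa$ unchanged and multiplies $J$, $A$ and $S$ by $\beta$. From now on $\beta=1$, and we write
\[
m=\eps^2,\quad\Lambda=1+mK,\quad F=\sqrt2\,u,\quad H(\rho)=H(\rho|\pi),\quad I(\rho)=I(\rho|\pi).
\]
The dynamics become
\begin{equation}\label{kin}
dx_t=v_t\,dt,\qquad m\,dv_t=(F_t-v_t-\nabla\Phi(x_t))\,dt+\sqrt2\,dw_t .
\end{equation}

Fix a path law $Q$ with $H(Q|P)<\infty$ and $\mu_0\in\cP_2$. Under $P$, the path and the pair formed by the initial state and the Brownian motion determine each other causally. F\"ollmer's theorem \cite{Follmer,Lehec} therefore applies. It says that $Q$ is the law of a solution of (\ref{kin}) with an adapted force $F$ such that
\[
H(Q|P)=H(\mu_0|\meq)+\frac14\,\bE\int_0^\infty|F_t|^2dt .
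\]
By Gronwall's lemma, $\bE\sup_{t\le T}(|x_t|^2+|v_t|^2)<\infty$ for every $T$.

Let $\rho_t$ be the law of $x_t$, and let $|\cdot|_t$ be the norm of $L^2(\rho_t)$. Define
\begin{align*}
j_t(x)&=\bE(v_t|x_t=x), & \Sigma_t(x)&=m\Cov(v_t|x_t=x),\\
r_t(x)&=\bE(F_t-v_t|x_t=x), & h_t&=H(\mu_t|\rho_t\otimes M).
\end{align*}
Then $H(\rho_t)+h_t=H(\mu_t|\meq)\le H(Q|P)$. Among laws with given mean and covariance, the Gaussian has the least entropy relative to $M$. This gives
\begin{equation}\label{gauss}
m|j_t|_t^2+\int(\tr\Sigma_t-n-\log\det\Sigma_t)\,d\rho_t\le2h_t ,
\end{equation}
where the integrand is nonnegative. For smooth $f$ with bounded Hessian, It\^o's formula gives
\begin{align}
\frac d{dt}\int f\,d\rho_t&=\int j_t\cdot\nabla f\,d\rho_t ,\label{cont}\\
m\frac{d^2}{dt^2}\int f\,d\rho_t&=B_t(f):=\int\big[(\Sigma_t+mj_t\otimes j_t):\nabla^2f+(r_t-\nabla\Phi)\cdot\nabla f\big]d\rho_t ,\label{mom}
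\end{align}
where the first derivative is absolutely continuous.

The first lemma is a form of the entropy dissipation inequality; compare \cite{DLPS}. We prove it by time reversal, following \cite{Follmer}.

\begin{lem}\label{lem:budget}
The function $a_t=|r_t|_t^2+2h_t/m$ satisfies $\int_0^\infty a_t\,dt\le4H(Q|P)$.
\end{lem}

\begin{proof}
Fix $T$. On $[0,T]$ the law $P$ is invariant under the map $(x_t,v_t)\mapsto(x_{T-t},-v_{T-t})$; see \cite{LRS}. The image of $Q$ thus has entropy at most $H(Q|P)$. So it solves (\ref{kin}) with a force $F^*$ such that $\bE\int_0^T|F^*_t|^2dt\le4H(Q|P)$.

Let $F^+$ and $F^-$ be the conditional expectations of $F_t$ and $F^*_{T-t}$ given $(x_t,v_t)$. Put
\[
{\mathcal A}=v\cdot\nabla_x-m^{-1}\nabla\Phi\cdot\nabla_v,\qquad
{\mathcal S}=m^{-2}\Delta_v-m^{-1}v\cdot\nabla_v .
\]
For $\phi\in C_c^\infty(\R^{2n})$ and almost every $t$, It\^o's formula for the two processes reads
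\[
\pm\frac d{dt}\int\phi\,d\mu_t=\int\big(\pm{\mathcal A}\phi+{\mathcal S}\phi\pm m^{-1}F^\pm\cdot\nabla_v\phi\big)d\mu_t .
\]
Add the two equations, put $c=(F^+-F^-)/2$, and let $\phi$ run through a countable dense family of products $\phi_1(x)\phi_2(v)$. For almost every $t$ and $\rho_t$-almost every $x$, the conditional law $\xi=\mu_t(dv|x)$ then satisfies
\[
\int\big(\Delta\phi_2+m(c-v)\cdot\nabla\phi_2\big)d\xi=0,\qquad\phi_2\in C_c^\infty(\R^n).
\]
By a theorem of Bogachev and R\"ockner \cite[Thm.~3.1.2]{BKRS}, a probability measure that solves such an equation with a drift in $L^2(\xi)$ has a Sobolev density. Its logarithmic gradient is the orthogonal projection of the drift onto the closure of the gradients of test functions in $L^2(\xi)$.

Since $\xi\in\cP_2$, this closure contains $v$ and the constant fields. Hence $\nabla\log(d\xi/dM)$ is the projection of $mc$, and $\int v\,d\xi=\int c\,d\xi$. As $M$ satisfies LSI($m$), the first fact gives $2h_t/m\le\int|c|^2d\mu_t$. The second shows that $r_t$ is the conditional mean of $(F^++F^-)/2$ given $x$. By the parallelogram law,
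\[
a_t\le\frac12\int\big(|F^+|^2+|F^-|^2\big)d\mu_t .
\]
Integrate over $[0,T]$ and let $T\to\infty$.
\end{proof}

For convex $\Phi$ and $\nu=\pi$, the next lemma corresponds to the acceleration and stress estimates of \cite{Lu,LiLu}. The use of the stability of Brenier maps is also taken from \cite{LiLu}. We give a proof that needs no regularity of $\mu_t$.

\begin{lem}\label{lem:evi}
Let $\nu\in\cP_2(\R^n)$ with $H(\nu)<\infty$, and put $W_t=W(\rho_t,\nu)$. Then, in the sense of distributions on $(0,\infty)$,
\begin{equation}\label{evi}
\frac m2\frac{d^2}{dt^2}W_t^2+H(\rho_t)\le H(\nu)+2h_t+|r_t|_tW_t+\frac K2W_t^2 .
\end{equation}
\end{lem}

\begin{proof}
Conditioning $\nu$ on large balls approximates it both in $W$ and in entropy. So we may assume that $\nu$ has compact support.

Let $\gamma$ be the centred Gaussian law with covariance $\eta\,{\rm Id}$, and put $d(\rho)=\frac12W(\rho*\gamma,\nu)^2$. Let $\varphi_t$ be the convex function with $\varphi_t(0)=0$ whose gradient pushes $\rho_t*\gamma$ to $\nu$. It is unique because $\rho_t*\gamma$ has a positive density. It is Lipschitz uniformly in $t$ because $\nu$ has compact support. By the Arzel\`a--Ascoli theorem and uniqueness, $\varphi_t$ depends continuously on $t$, locally uniformly in $x$. Define
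\[
f_t=\big(\tfrac12|\cdot|^2-\varphi_t\big)*\gamma .
\]
Then $\nabla f_t(x)-x$ and $\nabla^2f_t(x)$ are bounded and jointly continuous in $(t,x)$. Kantorovich duality gives
\begin{equation}\label{dual}
d(\rho_t)\le d(\rho)+\int f_t\,d(\rho_t-\rho)\qquad\text{for all }\rho\in\cP_2 .
\end{equation}

\emph{Step 1: second differences.} Let $X\sim\rho_t$ and $N\sim\gamma$ be independent, and put $Y=\nabla\varphi_t(X+N)$. Let $\rho_t^s$ be the law of $X+sj_t(X)$. Coupling $X\pm sj_t(X)+N$ with $Y$ shows that
\[
d(\rho_t^s)+d(\rho_t^{-s})\le2d(\rho_t)+s^2|j_t|_t^2 .
\]
Apply (\ref{dual}) at the times $t\pm s$ with $\rho=\rho_t^{\pm s}$. We obtain
\begin{equation}\label{diff}
\frac{d(\rho_{t+s})+d(\rho_{t-s})-2d(\rho_t)}{s^2}\le|j_t|_t^2+\sum_\pm\frac1{s^2}\int f_{t\pm s}\,d(\rho_{t\pm s}-\rho_t^{\pm s}).
\end{equation}
By (\ref{cont}), the curves $s\mapsto\rho_{t+s}$ and $s\mapsto\rho_t^s$ agree to first order at $s=0$. By Taylor's formula and (\ref{mom}), the terms of the sum in (\ref{diff}) equal
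\[
\int_0^1(1-\theta)\Big[\frac1mB_{t\pm\theta s}(f_{t\pm s})-\int j_t\cdot\nabla^2f_{t\pm s}(x\pm\theta sj_t)\,j_t\,d\rho_t\Big]d\theta .
\]
Integrate (\ref{diff}) against a nonnegative test function of $t$. In the term containing $B$, take $t\pm\theta s$ as the new variable of integration. As $s\to0$, dominated convergence gives, in the sense of distributions,
\begin{equation}\label{acc}
m\frac{d^2}{dt^2}d(\rho_t)\le m|j_t|_t^2+\int\big[\Sigma_t:\nabla^2f_t+(r_t-\nabla\Phi)\cdot\nabla f_t\big]d\rho_t .
\end{equation}

\emph{Step 2: the stress term.} Let $T_t$ be the Alexandrov Hessian of $\varphi_t$. The singular part of the distributional Hessian is positive semidefinite, so $\nabla^2f_t(x)\le{\rm Id}-\bE\,T_t(x+N)$. For positive definite matrices we have
\[
\Sigma:T\ge n+\log\det\Sigma+\log\det T .
\]
The Monge--Amp\`ere equation $\rho_t*\gamma=\nu(\nabla\varphi_t)\det T_t$ holds almost everywhere \cite{McCann}. With $\Ent(\rho)=\int\rho\log\rho\,dx$ it gives
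\[
\bE\log\det T_t(X+N)=\Ent(\rho_t*\gamma)-\Ent(\nu).
\]
These three facts and (\ref{gauss}) yield
\[
m|j_t|_t^2+\int\Sigma_t:\nabla^2f_t\,d\rho_t\le2h_t+\Ent(\nu)-\Ent(\rho_t*\gamma).
\]

\emph{Step 3: the force terms.} We have $\nabla f_t(X)=\bE(X-Y|X)$. The $L^2$ norm of $X-Y$ is at most $\widetilde W_t=W_t+2\sqrt{n\eta}$. Since $\nabla^2\Phi\ge-K\,{\rm Id}$,
\[
\int(r_t-\nabla\Phi)\cdot\nabla f_t\,d\rho_t\le|r_t|_t\widetilde W_t+\int\Phi\,d\nu-\int\Phi\,d\rho_t+\frac K2\widetilde W_t^2 .
\]
Insert Steps 2 and 3 into (\ref{acc}) and let $\eta\downarrow0$. Then $d(\rho_t)\to W_t^2/2$ locally uniformly in $t$. The function $\Ent(\rho_t*\gamma)$ is locally bounded below by the moment bound, and it increases to $\Ent(\rho_t)$. Since $H(\rho)=\Ent(\rho)+\int\Phi\,d\rho$, we obtain (\ref{evi}).
\end{proof}

\section{Local equilibrium of the fast variables}\label{app:B}

We first bound $D(\mu)$ in terms of an auxiliary position law of finite Fisher information. Recall that $\varrho=1/(2\tf)$, so that $L\le\varrho/2$ and $m\varrho\le1/2$.

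\begin{lem}\label{lem:static}
Let $\mu\in\cP_2(\R^{2n})$ have finite entropy relative to $\meq$. Let $\rho$ be its position marginal, and put $h=H(\mu|\rho\otimes M)$. For every $\nu\in\cP_2(\R^n)$ with $H(\nu)$ and $I(\nu)$ finite,
\[
D(\mu)\le5h+H(\rho)-H(\nu)+3\tf I(\nu)+\frac2mW(\rho,\nu)^2 .
\]
\end{lem}

\begin{proof}
Let $\sigma$ and $\sigma'$ be the laws of $z$ under $\mu$ and $\nu\otimes M$. By the chain rule for entropy,
\begin{equation}\label{chain}
D(\mu)=h+H(\rho)-H(\nu)+D(\nu\otimes M)+H(\sigma'|\bar\pi)-H(\sigma|\bar\pi).
\end{equation}
The density of $\nu\otimes M$ relative to $\meq$ depends only on $x$. The logarithmic Sobolev inequality for $\pi_z$ therefore gives
\begin{equation}\label{condlsi}
D(\nu\otimes M)\le\frac{I(\nu)}{2\varrho}=\tf I(\nu).
\end{equation}

The measure $\sigma'$ is a Gaussian convolution of the $x^\rs$-marginal of $\nu$. With conditional expectations taken under $\nu\otimes M$, it follows that
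\[
\nabla\log\frac{d\sigma'}{d\bar\pi}(z)=\bE\Big(\nabla_\rs\log\frac{d\nu}{d\pi}\,\Big|\,z\Big)+\Big[\int\nabla_\rs\Phi\,d\pi_z-\bE(\nabla_\rs\Phi|z)\Big].
\]
By (\ref{tal}) and (\ref{condlsi}), the bracket has norm at most $(L/\varrho)\sqrt{I(\nu)}$ in $L^2(\sigma')$. Hence $I(\sigma'|\bar\pi)\le4I(\nu)$.

Put $W'=W(\sigma,\sigma')$. Since $\nabla^2\Psi\ge-2L\,{\rm Id}$, the HWI inequality (\cite{OV}, \cite[Cor.~20.13]{Villani}) states that
\[
H(\sigma'|\bar\pi)-H(\sigma|\bar\pi)\le W'\sqrt{I(\sigma'|\bar\pi)}+LW'^2 .
\]
The right-hand side is at most $I(\nu)/\varrho+(\varrho+L)W'^2\le2\tf I(\nu)+W'^2/m$.

It remains to bound $W'$. We pass from $\mu$ to $\rho\otimes M$ at fixed $x$, using Talagrand's inequality $W(\cdot,M)^2\le2H(\cdot|M)/m$. We then pass from $\rho\otimes M$ to $\nu\otimes M$ at fixed $v$. This gives $W'\le\sqrt{2mh}+W(\rho,\nu)$, and so $W'^2/m\le4h+2W(\rho,\nu)^2/m$. Insert these bounds into (\ref{chain}).
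\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loc}]
We may assume $H(Q|P)<\infty$, and we use the notation of Appendix \ref{app:A}. Put $l=m/\sqrt\Lambda$. Choose a smooth probability density $\vartheta$ with compact support in $(0,l)$ such that $\vartheta\le C/l$ and $|\vartheta''|\le C/l^3$. Define
\[
\bar H_t=\int\vartheta(s)H(\rho_{t+s})\,ds,\qquad\bar a_t=\frac1l\int_t^{t+l}a_s\,ds .
\]
The right-hand side of (\ref{evi}) is at most $H(\nu)+ma_t+\Lambda W_t^2/(2m)$. By the continuity equation (\ref{cont}), $W(\rho_t,\rho_{t'})\le\int_t^{t'}|j_s|_s\,ds$; see \cite[Thm.~8.3.1]{AGS}. Also $|j_s|_s^2\le a_s$ by (\ref{gauss}). Hence
\[
W_{t+s}^2\le2W_t^2+2l^2\bar a_t\qquad\text{for }0\le s\le l .
\]
Test (\ref{evi}) with $\vartheta(\cdot-t)$ and use $m/l^2=\Lambda/m$. There is a universal $C_1\ge1$ such that, for all $t\ge0$ and all $\nu\in\cP_2$ of finite entropy,
\begin{equation}\label{window}
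\bar H_t\le H(\nu)+C_1m\bar a_t+\frac\alpha2W(\rho_t,\nu)^2,\qquad\alpha=\frac{2C_1\Lambda}m .
\end{equation}

Fix $t$, and let $\nu$ minimize $H(\nu)+\alpha W(\rho_t,\nu)^2$. A minimizer exists because both terms are weakly lower semicontinuous and $H$ has weakly compact sublevel sets. Put $\Delta=H(\rho_t)-H(\nu)$. Comparison with $\rho_t$ gives $\alpha W(\rho_t,\nu)^2\le\Delta$. So (\ref{window}) implies
\begin{equation}\label{gap}
\Delta\le2\big(H(\rho_t)-\bar H_t\big)+2C_1m\bar a_t .
\end{equation}
Next compare $\nu$ with its image under $x\mapsto x+sZ(x)$, where $Z\in C_c^\infty(\R^n;\R^n)$, and let $s\to0$ from both sides. As in \cite{JKO}, this gives
\[
\Big|\int(\nabla\Phi\cdot Z-\operatorname{div}Z)\,d\nu\Big|\le2\alpha W(\rho_t,\nu)\,\|Z\|_{L^2(\nu)} .
\]
Therefore $I(\nu)\le4\alpha^2W(\rho_t,\nu)^2\le4\alpha\Delta$. Since $\Lambda\tf\ge m$, Lemma \ref{lem:static} and (\ref{gap}) yield
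\[
D(\mu_t)\le5h_t+C\frac{\Lambda\tf}m\Delta
\le5h_t+2C\frac{\Lambda\tf}m\big(H(\rho_t)-\bar H_t+C_1m\bar a_t\big).
\]

We integrate this over $[0,T]$. Because $0\le H(\rho_t)\le H(Q|P)$, the entropy terms telescope:
\[
\int_0^T\big(H(\rho_t)-\bar H_t\big)dt\le\int\vartheta(s)\int_0^sH(\rho_t)\,dt\,ds\le mH(Q|P).
\]
By Lemma \ref{lem:budget}, $\int_0^\infty h_t\,dt\le2mH(Q|P)$ and $\int_0^\infty\bar a_t\,dt\le4H(Q|P)$. Letting $T\to\infty$ completes the proof.
\end{proof}

For exit problems we need local equilibrium among the paths that have not yet left.

\begin{lem}\label{lem:kill}
In the situation of Theorem \ref{thm:loc}, let $\tau'\ge0$ be a bounded measurable function of the path. Let $q_t=Q(\tau'>t)$, and let $\tilde\mu_t$ be the law of $(x_t,v_t)$ conditioned on $\{\tau'>t\}$. Then
\[
\int_0^\infty q_tD(\tilde\mu_t)\,dt\le C\Lambda\tf\Big(H(Q|P)+1+\log\big(1+\bE\tau'/\tf\big)\Big).
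\]
\end{lem}

\begin{proof}
Let $N=\lfloor\tau'/\tf\rfloor$, $p_i=Q(N=i)$ and $Q^i=Q(\cdot|N=i)$. Events of probability zero are omitted throughout. The geometric distribution maximizes Shannon entropy at given mean, so
\begin{equation}\label{part}
\sum_ip_iH(Q^i|P)=H(Q|P)-\sum_ip_i\log p_i\le H(Q|P)+1+\log(1+\bE N).
\end{equation}
For $i\tf\le t<(i+1)\tf$, the event $\{\tau'>t\}$ is the disjoint union of the events $\{N=i'\}$ with $i'>i$ and of $E_t=\{N=i,\ \tau'>t\}$. Let $\mu_t^{i'}$ be the marginals of $Q^{i'}$. Since $D$ is convex and $D\le H(\cdot|\meq)$,
\[
q_tD(\tilde\mu_t)\le\sum_{i'>i}p_{i'}D(\mu_t^{i'})+Q(E_t)\,H\big(Q(\cdot|E_t)\,\big|\,P\big).
\]
The identity in (\ref{part}), applied to $Q^i$ and the partition into $E_t$ and its complement, bounds the last term by $p_i(H(Q^i|P)+\log2)$. Now integrate in $t$, apply Theorem \ref{thm:loc} to each $Q^{i'}$, and use (\ref{part}).
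\end{proof}

\section{Comparison of the costs}\label{app:C}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $u$ be admissible. Put $\tau'=\tau$ in setting (F). In setting (E), put $\tau'=\tau\wedge T$ with an arbitrary $T<\infty$. We write $\|Y\|^2=\bE\int_0^{\tau'}|Y_t|^2dt$ and define
\[
J'=\|\sqrt G\|^2+\frac14\|F\|^2+\bE\,U(\tau',z_{\tau'}),\qquad
A'=\frac14\big\|F+(2\nabla U,0)\big\|^2 .
\]
Both are finite, and the three terms of $J'$ are nonnegative. Let $Q$ be the path law obtained by switching off the control at time $\tau'$. By (\ref{girs}), $H(Q|P)\le\cF_0+J'$.

\emph{Step 1: an exact identity.} By (\ref{kin}), the slow variable satisfies
\[
dz_t=\big(F^\rs_t-\nabla_\rs\Phi(x_t)\big)dt+\sqrt2\,dw^\rs_t .
\]
It\^o's formula for $U(t,z_t)$ and equation (\ref{hjb}) give
\begin{equation}\label{ident}
\begin{aligned}
J'-\bar V-A'={}&\|\sqrt G\|^2-\|\sqrt{\bar G}\|^2\\
&+\bE\int_0^{\tau'}\nabla U(t,z_t)\cdot\big(\nabla\Psi(z_t)-\nabla_\rs\Phi(x_t)\big)dt .
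\end{aligned}
\end{equation}

\emph{Step 2: replacing the fast variables.} Let $q_t$ and $\tilde\mu_t$ be as in Lemma \ref{lem:kill}. Let $\tilde\sigma_t$ be the law of $z$ under $\tilde\mu_t$, and put
\[
\Omega^2=\int_0^\infty q_t\int W\big(\tilde\mu_t(dx|z),\pi_z\big)^2\,\tilde\sigma_t(dz)\,dt .
\]
By (\ref{tal}), $\Omega^2\le4\tf\int_0^\infty q_tD(\tilde\mu_t)\,dt$. In setting (F) we bound this integral by Theorem \ref{thm:loc}. In setting (E) we use Lemma \ref{lem:kill}. There $G_0\bE\tau'\le J'$, so
\[
1+\log\Big(1+\frac{\bE\tau'}{\tf}\Big)\le1+\log\Big(1+\frac1{G_0\tf}\Big)+\log(1+J')\le2\ell+J' .
\]
In both settings we obtain
\begin{equation}\label{omega}
(L+\kappa)\,\Omega\le C\delta\sqrt{J'+\cF_0+\ell}\,.
\end{equation}

Recall that $\bar G(z)$ and $\nabla\Psi(z)$ are the averages of $G$ and $\nabla_\rs\Phi$ under $\pi_z$. Couple $\tilde\mu_t(dx|z)$ optimally with $\pi_z$. Minkowski's inequality then gives
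\[
\big|\,\|\sqrt G\|-\|\sqrt{\bar G}\|\,\big|\le\kappa\Omega .
\]
In the last term of (\ref{ident}), condition on $z_t$ and on the event $\{\tau'>t\}$. By the Cauchy--Schwarz inequality, this term is at most $L\Omega\|\nabla U\|$ in absolute value. Moreover $\|\nabla U\|\le\sqrt{J'}+\sqrt{A'}$. Hence
\[
|J'-\bar V-A'|\le2\kappa\Omega\sqrt{J'}+\kappa^2\Omega^2+L\Omega\big(\sqrt{J'}+\sqrt{A'}\big).
\]
By (\ref{omega}) there is a universal $C_2$ such that, for $\delta\le1$,
\[
|J'-\bar V-A'|\le C_2\delta\,(J'+A'+\cF_0+\ell).
\]
If $C_2\delta\le1/2$, this implies $J'\le3(A'+S)$, and therefore
\begin{equation}\label{trunc}
|J'-\bar V-A'|\le4C_2\delta\,(A'+S).
\end{equation}
We put $C_0=4C_2$ and $\delta_0=\min\{1,1/(2C_0)\}$.

\emph{Step 3: conclusion.} In setting (F), inequality (\ref{trunc}) is (\ref{master}). In setting (E) we first check that $\bE\tau<\infty$. If $J(u)<\infty$, this follows from $G\ge G_0$. If $u=\hat u$, then $A'=0$, and (\ref{trunc}) bounds $G_0\bE(\tau\wedge T)\le J'$ uniformly in $T$. Since $G$, $g$ and $\hat c$ are bounded, this also shows that $J(\hat u)<\infty$. As $T\to\infty$, monotone and dominated convergence give $J'\to J(u)$ and $A'\to A(u)<\infty$. This proves (\ref{master}).

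Since $C_0\delta\le1/2$, estimate (\ref{master}) gives
\[
J(u)\ge\bar V+\tfrac12A(u)-C_0\delta S
\]
for every $u$ of finite cost. Since $A(\hat u)=0$, it also gives $J(\hat u)\le\bar V+C_0\delta S$. The remaining assertions follow from these two inequalities.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AB} O.~Alvarez and M.~Bardi, \emph{Viscosity solutions methods for singular perturbations in deterministic and stochastic control}, SIAM J. Control Optim., 40 (2002), pp.~1159--1188.

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BKRS} V.~I. Bogachev, N.~V. Krylov, M.~R\"ockner, and S.~V. Shaposhnikov, \emph{Fokker--Planck--Kolmogorov Equations}, AMS, 2015.

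\bibitem{CD} S.~Chatterjee and P.~Diaconis, \emph{The sample size required in importance sampling}, Ann. Appl. Probab., 28 (2018), pp.~1099--1135.

\bibitem{DLPSS} M.~H. Duong, A.~Lamacz, M.~A. Peletier, A.~Schlichting, and U.~Sharma, \emph{Quantification of coarse-graining error in Langevin and overdamped Langevin dynamics}, arXiv:1712.09920.

\bibitem{DLPS} M.~H. Duong, A.~Lamacz, M.~A. Peletier, and U.~Sharma, \emph{Variational approach to coarse-graining of generalized gradient flows}, Calc. Var. Partial Differential Equations, 56 (2017), art.~100.

\bibitem{DSW} P.~Dupuis, K.~Spiliopoulos, and H.~Wang, \emph{Importance sampling for multiscale diffusions}, arXiv:1107.5448.

\bibitem{FS} W.~H. Fleming and H.~M. Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed., Springer, 2006.

\bibitem{Follmer} H.~F\"ollmer, \emph{Time reversal on Wiener space}, in Lecture Notes in Math. 1158, Springer, 1986, pp.~119--129.

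\bibitem{GPV} M.~Z. Guo, G.~C. Papanicolaou, and S.~R.~S. Varadhan, \emph{Nonlinear diffusion limit for a system with nearest neighbor interactions}, Comm. Math. Phys., 118 (1988), pp.~31--59.

\bibitem{HJSSW} C.~Hartmann, A.~J\"oster, C.~Sch\"utte, A.~Sikorski, and M.~Weber, \emph{Importance sampling of unbounded random stopping times: computing committor functions and exit rates without reweighting}, arXiv:2601.01489.

\bibitem{HSWZ} C.~Hartmann, C.~Sch\"utte, M.~Weber, and W.~Zhang, \emph{Importance sampling in path space for diffusion processes with slow-fast variables}, arXiv:1502.07899.

\bibitem{HSZ} C.~Hartmann, C.~Sch\"utte, and W.~Zhang, \emph{Model reduction algorithms for optimal control and importance sampling of diffusions}, Nonlinearity, 29 (2016), pp.~2298--2326.

\bibitem{JKO} R.~Jordan, D.~Kinderlehrer, and F.~Otto, \emph{The variational formulation of the Fokker--Planck equation}, SIAM J. Math. Anal., 29 (1998), pp.~1--17.

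\bibitem{KNH} O.~Kebiri, L.~Neureither, and C.~Hartmann, \emph{Singularly perturbed forward-backward stochastic differential equations: application to the optimal control of bilinear systems}, arXiv:1802.04978.

\bibitem{Kushner} H.~J. Kushner, \emph{Weak Convergence Methods and Singularly Perturbed Stochastic Control and Filtering Problems}, Birkh\"auser, 1990.

\bibitem{LL} F.~Legoll and T.~Leli\`evre, \emph{Effective dynamics using conditional expectations}, Nonlinearity, 23 (2010), pp.~2131--2163.

\bibitem{Lehec} J.~Lehec, \emph{Representation formula for the entropy and functional inequalities}, Ann. Inst. Henri Poincar\'e Probab. Stat., 49 (2013), pp.~885--899.

\bibitem{LRS} T.~Leli\`evre, M.~Rousset, and G.~Stoltz, \emph{Free Energy Computations: A Mathematical Perspective}, Imperial College Press, 2010.

\bibitem{LiLu} B.~Li and J.~Lu, \emph{Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics}, arXiv:2605.25083.

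\bibitem{Lu} J.~Lu, \emph{A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics}, arXiv:2605.01933.

\bibitem{McCann} R.~J. McCann, \emph{A convexity principle for interacting gases}, Adv. Math., 128 (1997), pp.~153--179.

\bibitem{OR} F.~Otto and M.~G. Reznikoff, \emph{A new criterion for the logarithmic Sobolev inequality and two applications}, J. Funct. Anal., 243 (2007), pp.~121--157.

\bibitem{OV} F.~Otto and C.~Villani, \emph{Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality}, J. Funct. Anal., 173 (2000), pp.~361--400.

\bibitem{Villani} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{XZ} L.~Xie and X.~Zhang, \emph{Uniform-in-time diffusion approximations for multiscale stochastic systems}, arXiv:2604.00692.

\bibitem{ZLPH} W.~Zhang, J.~C. Latorre, G.~A. Pavliotis, and C.~Hartmann, \emph{Optimal control of multiscale systems using reduced-order models}, arXiv:1406.3458.

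\end{thebibliography}

\end{document}
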